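# The Price of Proof in Private Data Analysis

Claude

*Autonomous unpublished manuscript*

### A Limit on Every Language for Differential Privacy

## Abstract

Platforms such as PINQ and wPINQ accept only analyses whose privacy they can check, and analysts give up some accuracy in return. We show that this loss can be nearly total, however the platform is designed. Unless $\mathsf{coNP}\subseteq\mathsf{MA}$, which would collapse the polynomial hierarchy, there are efficiently computable stable transformations of $n$ records with the following property. Laplace noise releases them with error $1$, while every efficient program with a polynomial-length privacy proof has error $n^{1-\gamma}$. Here $\gamma>0$ is arbitrarily small, and error $n$ is trivial. The program may use any mechanism, and the proof may use any sound, efficiently checkable system.

The complexity assumption is necessary as well as sufficient, and the result uses no cryptography. Under an additional standard cryptographic assumption, we give statistical tasks that have efficient private algorithms but no efficient provably private ones, at any polynomial sample size.

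## 1. Introduction

Privacy proofs are easy to get wrong, and a data curator cannot take an analyst's word for one. Much work on differential privacy (DP) [1] therefore goes into languages whose programs are private by construction or carry a checkable proof [2, 3, 4, 5, 6]. Each new language aims to admit analyses that its predecessors rejected.

Proserpio, Goldberg and McSherry [7] took such a step with wPINQ, in which an analyst composes *stable transformations* and then adds Laplace noise. Their program for the joint degree distribution is two to four times noisier than the hand analysis of Sala *et al.* [8], and in exchange its privacy proof is automatic. This suggests a general question. Is there a language rich enough that the price of a checkable proof is always a small factor?

In this paper we show that there is none, unless the polynomial hierarchy collapses. The price can be $n^{1-\gamma}$, even for an analysis consisting of one stable transformation and one noisy count.

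### 1.1 Hard to verify versus hard to rewrite

Deciding whether a *given* program is private is known to be intractable [9, 10, 11]. This says little about languages, because the analyst is free to write a different program.

For example, fix a formula $\varphi$. Let a query return $n$ if the dataset spells out a satisfying assignment, and $0$ otherwise. The query is stable exactly when $\varphi$ is unsatisfiable, so its stability is hard to verify. But whenever it is stable, the program "output 0" answers it perfectly and is obviously private.

We need a query that resists every rewriting. Our query takes a value near $n$ on one large set of datasets and the value $0$ on another. If $\varphi$ is unsatisfiable, the query is stable on *all* datasets. If $\varphi$ is satisfiable, every dataset of the first set is a few records away from one of the second, and no private mechanism can tell the sets apart.

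Anyone can test a program on random members of the two sets. A program that passes this test and has a privacy proof is therefore a refutation of $\varphi$.

The main difficulty is to make the query both efficient and stable. The distance to one of the two sets is stable, but computing it is a nearest codeword problem. We use a sum of matrix ranks in its place.

### 1.2 Our results

In Section 2 we define a privacy language. The definition includes type systems, run-time monitors, and arbitrary code accompanied by a formal proof.

In Section 3 we construct the hard queries. In Section 4 we prove our main result, Theorem 2. Unless $\mathsf{coNP}\subseteq\mathsf{MA}$, every language has the following gaps, for every small $\gamma>0$.

| Analysis | Privacy required | Laplace error | Error with a short proof |
|---|---|---|---|
| Stable transformation | $\epsilon=1,\ \delta\approx2^{-n^\gamma}$ | $1$ | $n^{1-\gamma}$ |
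| One sensitivity-1 query on $n$ bits | $\epsilon=\delta\approx n^{-\gamma}$ | $n^\gamma$ | $n^{1-\gamma}$ |

Both lower bounds apply in particular to pure DP. Conversely, if $\mathsf{coNP}\subseteq\mathsf{MA}$, one language achieves the Laplace error up to a constant.

In Section 5 we turn to independent samples, with $\epsilon=1$ and $\delta=1/(4n)$. Under a cryptographic assumption, collecting polynomially more data does not close the gap.

## 2. Stable Transformations and Privacy Languages

### 2.1 Datasets and differential privacy

A dataset is a table of bits with $n$ rows and $\lambda$ columns. Two datasets are *neighbors* if they differ in one row. When $\lambda=1$, a dataset is a subset of $n$ possible records. If these are the possible edges of a graph, we obtain the edge privacy used in [7].

A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(x)\in O]\le e^\epsilon\Pr[M(x')\in O]+\delta$ for all neighbors $x,x'$ and all events $O$. For datasets that differ in at most $k$ rows, iterating gives
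$$\Pr[M(x)\in O]\le e^{k\epsilon}\big(\Pr[M(x')\in O]+k\delta\big).\tag{1}$$

**Definition 1.** A transformation $T$ from datasets to $\mathbb Q^r$ is *stable* if $\|T(x)-T(x')\|_1\le1$ for all neighbors. The *error* of a mechanism $M$ for $T$ is
$$\max_x\ \mathbf E\Big[\tfrac1r\|M(x)-T(x)\|_1\Big].$$

The NoisyCount operator of [7] adds Laplace noise of scale $1/\epsilon$ to each output. For stable $T$ it is $(\epsilon,0)$-DP and has error $1/\epsilon$. The mechanism that ignores the data and outputs $T(0)$ has error at most $n$.

### 2.2 Privacy languages

**Definition 2.** A *privacy language* assigns a mechanism $M_P$, on tables of stated dimensions, to each program $P$. It has two randomized polynomial-time algorithms.

- The *interpreter*, given $P$ and $x$, produces a sample within total variation distance $1/100$ of $M_P(x)$.
- The *checker*, given $(P,\epsilon,\delta)$, accepts with probability at most $1/3$ whenever $M_P$ is not $(\epsilon,\delta)$-DP.

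We call $P$ *certified* at $(\epsilon,\delta)$ if the checker accepts with probability at least $2/3$.

The string $P$ includes all annotations and proofs. It is padded to be at least as long as its input and its running time, so $|P|$ measures all of these costs. The interpreter's tolerance allows $M_P$ to use ideal noise.

**Example.** A wPINQ program consists of the analyst's queries, any adaptive choices among them, and any post-processing. The privacy budget does the checking. At the other extreme, a program may be an arbitrary randomized circuit together with a proof, in a sound formal theory, that the circuit is private.

**Definition 3.** A language *covers* a class of transformations at privacy $(\epsilon(n),\delta(n))$ with error $\alpha(n)$ if there is a polynomial $p$ with the following property for all large $n$. Every transformation in the class with $n$ rows and a Boolean circuit of size $S$ has a program of length at most $p(S)$ that is certified at $(\epsilon,\delta)$ and has error at most $\alpha$.

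The program only has to exist. It need not be easy to find, and it need not resemble the circuit.

Recall that $\mathsf{MA}$ is the class of problems whose yes-instances have polynomial-length proofs checkable in randomized polynomial time. If $\mathsf{coNP}\subseteq\mathsf{MA}$, the polynomial hierarchy collapses [12].

## 3. A Stable Query from a Formula

Fix $\eta\in(0,1)$ and an integer $d$ with $\eta d^2>d+9$. Let $\varphi$ be a 3-CNF formula with at most $m$ variables and at most $m$ clauses, where $m$ is large. Let $q=2^a$ be the least power of two that is at least $m^d$. Set
$$\mathbb E=\mathbb F_{q^m},\qquad s=am,\qquad h=\Big\lfloor\frac{q}{20dm}\Big\rfloor,\qquad t=dh,\qquad N=h^d,\qquad R=\Big\lfloor\frac N{32}\Big\rfloor .$$
The field $\mathbb E$ has $2^s$ elements, and taking square roots is an automorphism of it. The numbers $s,q,t,N$ are all polynomial in $m$.

### 3.1 Assignments as field elements

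Fix an $\mathbb F_2$-basis of $\mathbb E$. We read the first $m$ coordinates of $\omega\in\mathbb E$ as an assignment.

A *tag* is a tuple $g$ of zero to three elements of $\{0,\dots,s-1\}$. We write $\varnothing$ for the empty tag and $0g$ for $g$ with $0$ prepended. We write $g^+$ for $g$ with every entry increased by one modulo $s$. Put $\chi_g(\omega)=\prod_i\omega^{2^{g_i}}$. For $\omega\in\mathbb E$,
$$\chi_\varnothing(\omega)=1,\qquad \chi_{g^+}(\omega)=\chi_g(\omega)^2,\qquad \chi_{0g}(\omega)=\omega\,\chi_g(\omega).\tag{2}$$

Each coordinate of $\omega$ is a trace $\sum_{i<s}(\beta\omega)^{2^i}$ for some $\beta\in\mathbb E$. The indicator that a clause $C$ is false is a product of at most three coordinates or their complements. Expanding this product gives efficiently computable $\alpha_{C,g}\in\mathbb E$ such that
$$\omega\text{ satisfies }C\iff\sum_g\alpha_{C,g}\,\chi_g(\omega)=0.\tag{3}$$

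### 3.2 Datasets as weighted points

A dataset $x$ assigns a weight $x_g(y)\in\mathbb E$ to each tag $g$ and each point $y\in\mathbb F_q^d$. Writing each weight as $s$ bits makes $x$ an element of $\{0,1\}^n$, where
$$n=s(1+s+s^2+s^3)\,q^d.$$
For each tag, the dataset defines a linear functional on $\mathbb E[Y_1,\dots,Y_d]$:
$$\Lambda_g(G)=\sum_y x_g(y)\,G(y).$$

We use two operations on functionals, multiplication by a polynomial $F$ and the Cartier operator $\mathcal C$:
$$(F\Lambda)(G)=\Lambda(FG),\qquad(\mathcal C\Lambda)(G)=\sqrt{\Lambda(G^2)}.$$
Both produce $\mathbb E$-linear functionals, and both are additive in $\Lambda$.

**Example.** Let $\mathrm{ev}_y$ be evaluation at $y$. Then $F(\zeta\,\mathrm{ev}_y)=\zeta F(y)\,\mathrm{ev}_y$ and $\mathcal C(\zeta\,\mathrm{ev}_y)=\sqrt\zeta\,\mathrm{ev}_y$. Each operation changes the weight of a point without moving it.

**Checks.** Let $\Gamma_i=Y_{i+1}-Y_i^h$ for $1\le i<d$. The *curve checks* are the functionals $\Gamma_i\Lambda_g$. The *formula checks* mirror (2) and (3):
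$$\mathcal C\Lambda_{g^+}-\Lambda_g,\qquad \Lambda_{0g}-Y_1\Lambda_g,\qquad \sum_g\alpha_{C,g}\Lambda_g.\tag{4}$$
There is one of the first kind for each tag, one of the second for each tag of length at most two, and one of the third for each clause. We write $\Phi(\Lambda)=(\Phi_c(\Lambda))_c$ for the list of formula checks. Let $K$ be the least power of two that is at least the total number of curve and formula checks.

**The defect.** Let $\mathcal P_j$ be the polynomials of total degree at most $j$. Let $\mathrm{rk}_j(\Lambda)$ be the rank of the bilinear form $(A,B)\mapsto\Lambda(AB)$ on $\mathcal P_j$. The *defect* $\nu(x)$ is the sum of $\mathrm{rk}_{5t}$ over all checks.

Flipping one bit of $x$ changes each check by a multiple of one evaluation functional, which has rank at most one. Hence, for neighbors,
$$|\nu(x)-\nu(x')|\le K.\tag{5}$$

The set $Z=\{x:\nu(x)=0\}$ is defined by polynomially many $\mathbb F_2$-linear equations. For $x\in Z$ let $b(x)=\Lambda_\varnothing(1)$. The first check in (4), with $g=\varnothing$, gives $\sqrt{b(x)}=b(x)$. So $b$ is a linear map from $Z$ to $\{0,1\}$.

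### 3.3 A satisfying assignment is a small change

Suppose $\omega\in\mathbb E$ satisfies $\varphi$, and let $z=(\omega,\omega^h,\dots,\omega^{h^{d-1}})$. By (2) and (3), the functionals $\chi_g(\omega)\,\mathrm{ev}_z$ make every check vanish. The point $z$ need not lie in $\mathbb F_q^d$, but we can imitate it with $q$ points that do.

Write $\mathbb E=\mathbb F_q(\theta)$ and $z=W(\theta)$, where $W$ is a $d$-tuple of polynomials over $\mathbb F_q$ of degree less than $m$. For $G\in\mathcal P_{20t}$, the polynomial $G(W(X))$ has degree less than $20tm\le q$. Lagrange interpolation gives weights $\ell_p\in\mathbb E$, independent of $G$, such that
$$G(z)=\sum_{p\in\mathbb F_q}\ell_p\,G(W(p)).$$

Define a dataset $u$ by $u_g(y)=\chi_g(\omega)\sum_{p:W(p)=y}\ell_p$. Its functionals equal $\chi_g(\omega)\,\mathrm{ev}_z$ on $\mathcal P_{20t}$, and the defect depends only on values on $\mathcal P_{20t}$. Therefore $u\in Z$ and $b(u)=1$. Moreover, $u$ has at most $q$ nonzero weights per tag.

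### 3.4 The query

We call a linear functional $\mu$ on $\mathbb E[w]$ a *sequence*. Its terms are $\mu(1),\mu(w),\mu(w^2),\dots$. It is *recurrent of order at most $r$* if $Q\mu=0$ for some nonzero polynomial $Q$ of degree at most $r$.

The formula checks apply to tuples of sequences, with $w$ in place of $Y_1$. The substitution
$$\pi G=G(w,w^h,\dots,w^{h^{d-1}})$$
turns a sequence $\mu$ into a functional $\mu\circ\pi$, and $\Phi_c(\mu\circ\pi)=\Phi_c(\mu)\circ\pi$.

The query $f$ returns $0$ if $\nu(x)\ge R$. Otherwise it proceeds as follows.

1. **Fit.** Find sequences $\mu_g$ such that the remainders $\Delta_g=\Lambda_g-\mu_g\circ\pi$ satisfy $\sum_g\mathrm{rk}_{2t}(\Delta_g)\le2\nu(x)$.
2. **Extend.** For each formula check $c$, find a recurrent sequence $S_c$ of order at most $5\nu(x)$ with the same first $N$ terms as $\Phi_c(\mu)$.
3. **Correct.** Find recurrent sequences $E_g$ with $\Phi(E)=S$. The *label* of $x$ is $\mu_\varnothing(1)-E_\varnothing(1)$, or $\bot$ if there are no such sequences.
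4. **Scale.** Return $(R-\nu(x))/K$ if the label is $1$, and $0$ otherwise.

The last step is data-dependent rescaling in the spirit of [7]: the answer fades to zero as the data approach the region where the label is unreliable.

Appendix A shows that when $\varphi$ is unsatisfiable, these steps take polynomial time and neighbors of defect less than $R$ receive the same label.

Put $L=R/K$. Since $s=O(m\log m)$, we have $n/L=O(m^{d+9})$, and $u$ has $O(m^{d+5})$ nonzero bits. Since $n\ge m^{d^2}$, both quantities are at most $n^\eta$ for large $m$. We obtain the following result.

**Theorem 1.** *For every $\eta\in(0,1)$, a polynomial-time algorithm maps each 3-CNF formula $\varphi$ to numbers $n\ge|\varphi|$ and $L\ge n^{1-\eta}$, a basis of a subspace $Z\subseteq\mathbb F_2^n$, a linear map $b:Z\to\{0,1\}$, and a circuit $f:\{0,1\}^n\to[0,L]$, such that:*

1. *If $\varphi$ is unsatisfiable, then $f$ is stable and $f(x)=L\,b(x)$ for all $x\in Z$.*
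2. *If $\varphi$ is satisfiable, then some $u\in Z$ with $b(u)=1$ has at most $n^\eta$ nonzero bits.*

## 4. From Private Programs to Refutations

Fix a rational $\gamma\in(0,1/2)$ and apply Theorem 1 with $\eta=\gamma/4$. We treat two settings together.

- In the *vector setting*, $\epsilon=1$ and $\delta=2^{-\lceil n^\gamma\rceil}$, and $\lambda$ is the least power of two that is at least $n^{2\eta}$.
- In the *scalar setting*, $\epsilon=\delta=1/\lceil n^\gamma\rceil$ and $\lambda=1$.

For a table $x$ with columns $x^1,\dots,x^\lambda$, define
$$T_\varphi(x)=\tfrac1\lambda\big(f(x^1),\dots,f(x^\lambda)\big).$$
Changing a row changes at most one bit per column. So $T_\varphi$ is stable whenever $\varphi$ is unsatisfiable.

### 4.1 The verifier

Given $\varphi$ and a program $P$ for $n\times\lambda$ tables, the verifier does the following.

1. It runs the checker on $(P,\epsilon,\delta)$, using a majority vote to reduce the error to $1/100$. It rejects if the vote does.
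2. It draws the columns of $x$ independently and uniformly from $Z$, and runs the interpreter on $x$.
3. It guesses that $b(x^j)=1$ exactly when the $j$th output exceeds $L/(2\lambda)$. It accepts if at most $\lambda/4$ guesses are wrong.

**Unsatisfiable formulas.** Suppose $P$ is certified and has error at most $n^{1-\gamma}$ for $T_\varphi$. The true $j$th output is $L\,b(x^j)/\lambda$, so a wrong guess means an error of at least $L/(2\lambda)$ in that output. Failing step 3 therefore means a mean error of at least $L/(8\lambda)$.

By Markov's inequality, $M_P$ fails with probability at most $8\lambda n^{1-\gamma}/L\le16n^{-\eta}$. Allowing for the checker and the interpreter, the verifier accepts with probability at least $0.97$ for large $n$.

**Satisfiable formulas.** If $M_P$ is not $(\epsilon,\delta)$-DP, step 1 rejects with probability at least $0.99$. So suppose it is. Take $u$ from Theorem 1, with $k\le n^\eta$ nonzero bits.

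Draw $v\in\{0,1\}^\lambda$ uniformly, and form $x'$ by adding $u$ to each column $x^j$ with $v_j=1$. Then $x'$ has the same distribution as $x$ and differs from it in at most $k$ rows. The correct guesses for $x'$ are the bits $b(x^j)\oplus v_j$, which are uniform and independent of $x$.

Apply (1) for each fixed $(x,v)$, and average. The probability that $M_P(x')$ passes the test for $x'$ is at most
$$e^{k\epsilon}\Big(\Pr\big[\mathrm{Binomial}(\lambda,\tfrac12)\le\lambda/4\big]+k\delta\Big).$$
In the vector setting, Hoeffding's inequality bounds this by $e^k(e^{-\lambda/8}+k\delta)=o(1)$. In the scalar setting it equals $e^{k\epsilon}(1/2+k\delta)=1/2+o(1)$. For large $n$, the verifier thus accepts with probability at most $0.52$, whatever $P$ is.

### 4.2 The price of proof

**Theorem 2.** *For every rational $\gamma\in(0,1/2)$, the following are equivalent.*

*(a) $\mathsf{coNP}\subseteq\mathsf{MA}$.*

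*(b) Some language covers all stable transformations at privacy $(1,0)$ with error $2$.*

*(c) Some language covers all stable transformations at privacy $(1,2^{-\lceil n^\gamma\rceil})$ with error $n^{1-\gamma}$.*

*(d) Some language covers all stable queries $f:\{0,1\}^n\to\mathbb Q$ at privacy $\epsilon=\delta=1/\lceil n^\gamma\rceil$ with error $n^{1-\gamma}$.*

*Proof.* Under (c) or (d), every large unsatisfiable $\varphi$ has a polynomial-length program that the verifier accepts with probability at least $0.97$. No program for a large satisfiable formula is accepted with probability above $0.52$. After repetition, this is an $\mathsf{MA}$ protocol for unsatisfiability, which gives (a).

Now assume (a). Stability of a circuit is a $\mathsf{coNP}$ property, since a pair of neighbors witnesses its failure. So stability has an $\mathsf{MA}$ verifier. Let a program consist of a circuit $T$, a value $\epsilon_0$, and a proof for that verifier. The program denotes NoisyCount applied to $T$, with outputs rounded to multiples of $1/\epsilon_0$. The checker verifies the proof and that $\epsilon_0\le\epsilon$. The error is at most $2/\epsilon_0$, which gives (b) and (d).

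Finally, (b) implies (c) by running the checker with $\delta=0$. ∎

If (a) fails, the hard instances for every language can be found among the transformations $T_\varphi$. The argument is also quantitative. If unsatisfiability has no $\mathsf{MA}$ protocol running in time $2^{m^c}$ for some $c>0$, then accurate certified programs need length $2^{n^{\Omega(1)}}$ on infinitely many instances.

Any two of accuracy, efficiency and proof can be had together. NoisyCount is accurate and efficient. A constant output is efficient and provably private. A program that first tests all pairs of neighbors is accurate and provably private.

## 5. Analyses of Independent Samples

An analyst with independent samples might hope to make up for a weak language by collecting more data. We show that this can fail too.

A *task* is a set of distributions on records, with a set of acceptable outputs for each distribution. A mechanism *solves* the task if, on independent records from any of the distributions, its output is acceptable with probability at least $2/3$.

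We use three primitives, each secure against polynomial-size circuits.

1. An existentially unforgeable signature scheme.
2. A one-message witness-indistinguishable proof system for $\mathsf{NP}$, with no setup, that is perfectly complete and perfectly sound.
3. A perfectly complete proof system for $\mathsf{NP}$ whose reference string has two computationally indistinguishable generators. For every output of the *hiding* generator, the distribution of a proof does not depend on the witness. For the *binding* generator, a trapdoor efficiently extracts a witness from every accepted proof.

Groth, Ostrovsky and Sahai [13] construct the second and third from the decisional linear assumption. Signatures follow from any one-way function [14].

**The task.** Given $\varphi$, use the security parameter $\kappa=|\varphi|$. A *header* $H$ contains a verification key, a hiding reference string $\sigma$, and a proof in the second system of the statement

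> $\sigma$ is an output of the hiding generator, or $\varphi$ is satisfiable.

Each honestly generated header, with its signing key, defines a distribution. A record consists of $H$, a uniform $\kappa$-bit identifier, and a signature on the identifier. An output is acceptable if it is an accepted proof, under $\sigma$, that some identifier has a valid signature.

If $\varphi$ is unsatisfiable, every valid header has a hiding $\sigma$, so such a proof reveals nothing about the record behind it. If $\varphi$ is satisfiable, a binding $\sigma$ can be substituted without detection, and the output then identifies a record. Appendix B makes this precise.

**Theorem 3.** *Assume the three primitives exist and $\mathsf{coNP}\not\subseteq\mathsf{MA}$. For every unsatisfiable $\varphi$, the task is solved by a $(1,0)$-DP mechanism using polynomially many samples and expected polynomial time. However, for every language and every polynomial $p$, there are infinitely many unsatisfiable $\varphi$ for which no program of length at most $p(|\varphi|)$, on any number $n$ of rows, both solves the task and is certified at $(1,1/(4n))$.*

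## 6. Related Work

**Languages.** PINQ [2] and wPINQ [7] compose stable operators. Fuzz [3] and DFuzz [4] track sensitivity through types, CertiPriv [5] accepts relational proofs, and GUPT [6] runs untrusted code on blocks of the data. Our theorems apply to any sound version of these systems and to any sound, efficiently checkable extension.

**Verifying a given program.** Gaboardi, Nissim and Purser [9] show that deciding pure DP for randomized circuits is $\mathsf{coNP}^{\#\mathsf P}$-complete, and that approximating the privacy parameters is hard. Richer programs make the problem $\mathsf{PSPACE}$-complete [10] or undecidable [11]. These results leave open whether every efficient private analysis has an efficient, verifiable substitute. To our knowledge, ours are the first results to rule this out.

**Wrapping untrusted queries.** Jha and Raskhodnikova [15] introduced mechanisms that are private for every query and accurate for queries of low sensitivity. Linder, Raskhodnikova, Smith and Steinke [16] achieve error $O(1/\epsilon)$ with $n^{O(\log(1/\delta)/\epsilon)}$ calls to the query. They also prove matching lower bounds on the number of calls.

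Their lower bounds are the closest to ours. They are unconditional, but they treat the query as a black box. Theorem 2 continues to hold when the curator reads the code, and when the analyst rewrites it and supplies a proof.

**Cryptographic separations.** The task of proving knowledge of a signature comes from Bun, Chen and Vadhan [17], who used it to separate computational from statistical DP for efficient mechanisms. Bun *et al.* [18] separate efficient privacy from efficient replicability. The disjunction in our header is the technique of Feige, Lapidot and Shamir [19]. Pairing it with a statement that is false but hard to refute follows Ilango [20].

**Bibliographic note.** Theorem 1 implies that the nearest codeword problem is hard to approximate, a subject begun by Arora *et al.* [21]. Polynomial factors were obtained in 2026 using moment constraints and Hankel matrices, by OpenAI [22] and then by Song and others; see [23, 24]. We borrow that viewpoint. We claim no novelty for the distance gap itself, and our encoding may overlap with those reductions.

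What privacy requires in addition is an efficient function that exhibits the gap and is stable on every input. Among our other tools, the curve $(w,w^h,\dots)$ is from Parvaresh and Vardy [25], the operator $\mathcal C$ is from Cartier [26], and the use of (1) in Section 4 is a standard packing argument [27].

## 7. Conclusions

A language can come close to the Laplace mechanism on all efficient stable transformations if and only if $\mathsf{coNP}\subseteq\mathsf{MA}$. Otherwise, every language has instances on which it does barely better than ignoring the data. Guarantees of small overhead must therefore be tied to restricted classes of analyses.

Our hard queries are artificial, and each takes a formula as a public parameter. We do not know whether a commonly used graph statistic has a similar gap. We also do not know whether Theorem 2 extends to constant $\epsilon$ and inverse-polynomial $\delta$, where the wrapper of [16] needs only quasi-polynomially many calls.

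## Appendix A. Stability of the Query

We prove part 1 of Theorem 1, starting with some elementary facts.

**Ranks.** The rank $\mathrm{rk}_j$ is subadditive and nondecreasing in $j$. Also,
$$\mathrm{rk}_t(Y_1\Lambda)\le\mathrm{rk}_{2t}(\Lambda),\qquad\mathrm{rk}_t(\mathcal C\Lambda)\le\mathrm{rk}_{2t}(\Lambda).\tag{6}$$
Indeed, in the monomial basis the matrix of $Y_1\Lambda$ is a submatrix of that of $\Lambda$. The matrix of $\mathcal C\Lambda$ is obtained from a submatrix by applying a field automorphism to each entry.

**Lifts.** Write $j=\sum_{i=1}^d j_ih^{i-1}$, with $0\le j_i<h$ for $i<d$ and $j_d\ge0$ unrestricted. The *lift* of $w^j$ is $\prod_iY_i^{j_i}$. Extending linearly defines the lift $\widetilde Q$ of any $Q\in\mathbb E[w]$, and $\pi\widetilde Q=Q$. If $\deg Q<N$, then $\widetilde Q\in\mathcal P_t$. If $\deg Q\le2th^{d-1}$, then $\widetilde Q\in\mathcal P_{3t}$.

Repeatedly replacing $Y_i^h$ by $Y_{i+1}$ turns any polynomial $G$ into the lift of $\pi G$ without raising its degree. Hence
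$$G\in\mathcal P_j,\ \pi G=0\quad\Longrightarrow\quad G=\sum_i\Gamma_iG_i\ \text{ with all }G_i\in\mathcal P_j.\tag{7}$$

**Recurrences.** The order of a sum of recurrent sequences is at most the sum of their orders. A sequence of order at most $r$ whose first $r$ terms vanish is zero.

If $Q$ annihilates every $E_g$, then it annihilates every $\Phi_c(E)$. For the Cartier operator, this holds because $(\mathcal CE_g)(QG)=\sqrt{E_g(Q^2G^2)}=0$.

The first lemma carries out step 1.

**Lemma 4.** *Let $\Lambda$ be a functional with $r=\sum_i\mathrm{rk}_{5t}(\Gamma_i\Lambda)<N$. In polynomial time one can find a sequence $\mu$ with $\mathrm{rk}_{2t}(\Lambda-\mu\circ\pi)\le2r$.*

*Proof.* Let $\mathcal A$ be the space of $A\in\mathcal P_{2t}$ such that $\Lambda(\Gamma_iAG)=0$ for all $i$ and all $G\in\mathcal P_{5t}$. Its codimension in $\mathcal P_{2t}$ is at most $r$. By (7), for $A\in\mathcal A$ and $G\in\mathcal P_{5t}$, the value $\Lambda(AG)$ depends on $G$ only through $\pi G$.

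The lifts of $1,w,\dots,w^r$ span a space of dimension $r+1$, so this space contains a nonzero $A_0\in\mathcal A$. Then $A_0\in\mathcal P_t$, and $\pi A_0$ is nonzero of degree at most $r$. Multiplication by $\pi A_0$ is injective, so there is a sequence $\mu$ with
$$\mu(\pi A_0\cdot\pi G)=\Lambda(A_0G)\qquad\text{for all }G\in\mathcal P_{5t}.$$
These equations involve polynomially many terms of $\mu$, and we set the others to zero. Both $A_0$ and $\mu$ are found by linear algebra.

Let $\Delta=\Lambda-\mu\circ\pi$, so that $\Delta(A_0G)=0$ for $G\in\mathcal P_{5t}$. Let $\mathcal B$ be the space of $B\in\mathcal A$ such that $\Delta(B\widetilde V)=0$ whenever $\deg V<r$. Its codimension in $\mathcal P_{2t}$ is at most $2r$. It suffices to show that $\Delta(BG)=0$ for all $B\in\mathcal B$ and $G\in\mathcal P_{2t}$.

Divide to get $\pi G=\pi A_0\cdot Q+V$, with $\deg V<r$ and $\deg Q\le2th^{d-1}$. The polynomial $G-A_0\widetilde Q-\widetilde V$ lies in $\mathcal P_{4t}$ and in the kernel of $\pi$. Both $\Lambda$ and $\mu\circ\pi$ therefore vanish on its product with $B$, and so
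$$\Delta(BG)=\Delta(A_0\cdot B\widetilde Q)+\Delta(B\widetilde V).$$
The first term vanishes because $B\widetilde Q\in\mathcal P_{5t}$. The second vanishes because $B\in\mathcal B$. ∎

The next lemma gives step 2.

**Lemma 5.** *If a sequence $\mu$ has $\mathrm{rk}_t(\mu\circ\pi)\le r<N$, then its first $N$ terms agree with those of a recurrent sequence of order at most $r$. This sequence can be found in polynomial time.*

*Proof.* The Hankel matrix $(\mu(w^{i+j}))_{0\le i,j<N}$ is the matrix of $\mu\circ\pi$ on the lifts of $1,\dots,w^{N-1}$, so its rank is at most $r$. A dependence among its first $r+1$ rows gives a nonzero $Q$ of degree at most $r$ with $\mu(Qw^j)=0$ for all $j<N$. Extend the first $\deg Q$ terms of $\mu$ by the recurrence $Q$. ∎

To apply it, note that $\Phi_c(\mu)\circ\pi=\Phi_c(\Lambda)-\Phi_c(\Delta)$. Each tag occurs at most twice in a check. So (6) gives
$$\mathrm{rk}_t(\Phi_c(\mu)\circ\pi)\le\nu(x)+2\sum_g\mathrm{rk}_{2t}(\Delta_g)\le5\nu(x)<N.$$

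Step 3 is the only place where we use unsatisfiability.

**Lemma 6.** *Let $\varphi$ be unsatisfiable, and let $E=(E_g)$ be a tuple of recurrent sequences. If a nonzero polynomial $Q$ annihilates every $\Phi_c(E)$, then it annihilates every $E_g$. In particular, taking $Q=1$ shows that $\Phi$ is injective on such tuples.*

*Proof.* Extend scalars to the algebraic closure of $\mathbb E$. Let $\partial_{\omega,i}(G)$ be the coefficient of $X^i$ in $G(\omega+X)$. By the Chinese remainder theorem, each recurrent sequence is a unique finite combination of the $\partial_{\omega,i}$. It is annihilated by $Q$ exactly when every $\partial_{\omega,i}$ that occurs has $i$ less than the multiplicity of $\omega$ as a root of $Q$.

Squaring $G(\omega+X)$ in characteristic two shows that
$$\mathcal C(\zeta\,\partial_{\omega,2i})=\sqrt\zeta\,\partial_{\omega,i},\qquad\mathcal C(\zeta\,\partial_{\omega,2i+1})=0.$$

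Suppose the conclusion fails. Then there is an $\omega$ for which the largest index $i$ occurring at $\omega$, over all the $E_g$, is at least the multiplicity of $\omega$ in $Q$. By hypothesis, $\partial_{\omega,i}$ occurs in no check.

If $i\ge1$, choose a tag $g$ such that $\partial_{\omega,i}$ occurs in $E_g$. The sequence $\mathcal CE_{g^+}$ has only indices at most $i/2$ at $\omega$. So $\partial_{\omega,i}$ occurs in the check $\mathcal CE_{g^+}-E_g$, a contradiction.

If $i=0$, let $\zeta_g$ be the coefficient of $\partial_{\omega,0}$ in $E_g$. These coefficients are not all zero, and the checks give
$$\zeta_{g^+}=\zeta_g^2,\qquad\zeta_{0g}=\omega\zeta_g,\qquad\sum_g\alpha_{C,g}\zeta_g=0.$$
Every tag is reached from $\varnothing$ by the operations $g\mapsto g^+$ and $g\mapsto0g$. Hence $\zeta_\varnothing\ne0$, and $\zeta_\varnothing=\zeta_\varnothing^2$ forces $\zeta_\varnothing=1$.

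It follows that $\zeta_{(0)}=\omega$. Incrementing the tag $(0)$ a total of $s$ times returns to $(0)$, so $\omega^{2^s}=\omega$ and $\omega\in\mathbb E$. Comparison with (2) now gives $\zeta_g=\chi_g(\omega)$ for all $g$. By (3), $\omega$ satisfies every clause, a contradiction. ∎

To carry out step 3, let $Q$ be the product of the recurrences found in step 2. By Lemma 6, any solution $E$ is annihilated by $Q$, so it is determined by its first $\deg Q$ terms. Both sides of $\Phi(E)=S$ are annihilated by $Q$, so it suffices to compare their first $\deg Q$ terms. This is an $\mathbb F_2$-linear system of polynomial size.

The circuit $f$ solves this system, making all choices by a fixed rule. It is thus defined for every formula, satisfiable or not.

**Lemma 7.** *Let $\varphi$ be unsatisfiable. If $x$ and $x'$ are neighbors, both with defect less than $R$, then they have the same label.*

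*Proof.* Use primes for the objects computed from $x'$. We have
$$(\mu_g-\mu_g')\circ\pi=(\Lambda_g-\Lambda_g')-\Delta_g+\Delta_g'.$$
The ranks $\mathrm{rk}_t$ of these functionals sum to at most $4R+1$. By Lemma 5, each $\mu_g-\mu_g'$ agrees on its first $N$ terms with a recurrent sequence $D_g$, and the orders of the $D_g$ sum to at most $4R+1$. The product of their recurrences annihilates every $\Phi_c(D)$.

The sequence $S_c-S_c'-\Phi_c(D)$ therefore has order at most $14R+1$. Term $j$ of a check depends only on terms $j$, $j+1$ and $2j$ of its arguments. For $0\le j\le14R$, all of these indices are less than $N$. So the first $14R+1$ terms of $S_c-S_c'-\Phi_c(D)$ vanish, and we obtain the exact identity
$$S-S'=\Phi(D).$$

Thus $\Phi(E)=S$ has a recurrent solution if and only if $\Phi(E')=S'$ does. If neither does, both labels are $\bot$. Otherwise $E-E'=D$ by Lemma 6. Since $D_\varnothing(1)=\mu_\varnothing(1)-\mu_\varnothing'(1)$, the labels agree. ∎

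*Proof of Theorem 1, part 1.* Let $x$ and $x'$ be neighbors. If both have defect less than $R$, then Lemma 7 and (5) give $|f(x)-f(x')|\le1$. If instead $\nu(x')\ge R$, then $f(x')=0$, and (5) gives $0\le f(x)\le1$. So $f$ is stable.

Now let $x\in Z$. Step 1 gives $\mathrm{rk}_{2t}(\Delta_\varnothing)=0$, so $\mu_\varnothing(1)=\Lambda_\varnothing(1)=b(x)$. Step 2 gives $S=0$, and Lemma 6 gives $E=0$. The label is $b(x)$, and $f(x)=L\,b(x)$. ∎

## Appendix B. Proof of Theorem 3

**The private mechanism.** Let $\varphi$ be unsatisfiable. Call a record *valid* if its signature and the proof in its header are both accepted. By perfect soundness, the reference string of a valid record is hiding. Hence all valid records with header $H$, used as witnesses, produce the same distribution $Q_H$ on output proofs.

Let these proofs have $\ell$ bits, and take $n=4\ell+8$ rows. Let $c$ be the largest number of valid records that share a header, let $H$ be that header, and put $j=\max(0,c-n/2)$. Output $o\in\{0,1\}^\ell$ with probability proportional to
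$$1-Q_H(o)+(3/2)^jQ_H(o).\tag{8}$$
When $j=0$ this is the uniform distribution, and no header is needed. In general it is a mixture of the uniform distribution and $Q_H$, with weights $2^\ell$ and $(3/2)^j-1$, so it can be sampled efficiently. On honest data $j=2\ell+4$, and $Q_H$ is chosen with probability at least $4/5$.

For neighbors, the values of $j$ differ by at most one. If both are positive, the two majority headers coincide. Increasing $j$ by one multiplies each weight in (8), and also their sum, by a factor in $[1,3/2]$. So the mechanism is $(1,0)$-DP.

**No certified program.** Suppose that, for all large unsatisfiable $\varphi$, some language has a certified solution of length at most $p(|\varphi|)$. Consider a verifier that receives a program $P$ of at most this length and runs the checker as in Section 4.1. It then generates an honest header and sample, runs the interpreter, and accepts if the output is acceptable. For large unsatisfiable $\varphi$, some $P$ is accepted with probability at least $0.64$.

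We claim that for all large satisfiable $\varphi$, every $P$ is accepted with probability at most $1/2$. If not, take an infinite sequence of counterexamples. Each of their mechanisms $M_P$ must be $(1,1/(4n))$-DP. The reductions below receive $\varphi$, $P$ and a satisfying assignment as advice.

First generate the proof in the header from the satisfying assignment. By witness indistinguishability, the acceptance probability changes negligibly. The coins behind $\sigma$ are now unused, so we may replace $\sigma$ by a binding string, again with negligible change.

The trapdoor now extracts a signed identifier from every acceptable output. By unforgeability, this is the identifier of an input record, except with negligible probability.

Allowing for the interpreter's tolerance, the output of $M_P$ thus yields an input identifier with probability at least $0.48$. For some row $i$, it yields the identifier of row $i$ with probability at least $0.48/n$.

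Replace row $i$ by zeros. Its identifier is then independent of the output and the trapdoor, so it is extracted with probability at most $2^{-\kappa}$. Applying privacy for each fixed choice of keys and records, and averaging, gives
$$\frac{0.48}{n}\le e\cdot2^{-\kappa}+\frac1{4n}.$$
Since $n\le p(\kappa)$, this is false for large $\kappa$, which proves the claim. The verifier therefore places unsatisfiability in $\mathsf{MA}$, contrary to our assumption. ∎
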